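\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bj}{{\boldsymbol{j}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive Multiple Importance Sampling of arbitrarily high order\\ via feedback thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Multiple Importance Sampling (AMIS) learns each proposal from past samples, whereas quasi-Monte Carlo (QMC) points are laid out in advance. We show that adaptation is nevertheless compatible with QMC rates of every order. We introduce an online sampler that rejects a small fraction of the draws from the current proposal in order to cancel the sampling errors of earlier steps. Suppose that the proposal densities on $[0,1)^d$ lie between two known positive constants. The adaptation rule is otherwise arbitrary: it may change the proposal after every sample and need not converge. With high probability, the first $n$ samples then have star discrepancy $\cO(n^{-1}(\log n)^{d+1})$ with respect to the mixture of their proposals. If the integrand has mixed smoothness $r$, the proposals have uniformly bounded mixed derivatives of order $r+1$, and the stage weights are smoothly tapered, then the root mean square error of AMIS is $\cO(n^{-r-1/2}(\log n)^{r(d+1)})$. Up to the logarithm, this is optimal among all randomized algorithms that use $n$ values of the integrand. In the same setting, randomized QMC points chosen without regard to the proposals cannot guarantee a rate better than $n^{-1/2}$. We also give versions for Student's $t$ proposals and for Markov chains with smooth transition densities bounded above and below.
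\end{abstract}

\section{Introduction}
Importance sampling estimates an integral from weighted draws of a proposal distribution, and adaptive importance sampling improves the proposal while the simulation runs. When the target is expensive to evaluate, one wants to use every draw. The AMIS algorithm of Cornuet et al.\ \cite{Cornuet} does this by weighting all samples against the mixture of all proposals, following Veach and Guibas \cite{Veach}. Marin et al.\ \cite{Marin} proved consistency of a modified version (MAMIS), and Delyon and Portier \cite{Delyon} proved a central limit theorem for ordinary importance weights. These works use Monte Carlo (MC) draws, whose natural error after $n$ samples is of order $n^{-1/2}$.

For a fixed proposal, much more is possible. On integrands of mixed smoothness $r$, higher order scrambled nets have root mean square error (RMSE) $\cO(n^{-r-1/2+\epsilon})$ \cite{Dick}, and the exponent $r+1/2$ is optimal \cite{Novak}. Using them, however, means freezing the proposal while a large point set is consumed.

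Chen, Du, Wang and He \cite{Chen} analyzed MAMIS with a fresh randomized QMC (RQMC) point set at each of $T$ stages. For a moment matching rule, they proved the RMSE bound $\cO((n/T)^{-1+\epsilon})$. This bound is of first order, and it does not decay when $T$ grows with the batch size fixed. Other adaptation criteria and self-normalization were left open. Their proof rests on the convergence of the proposals, and QMC stochastic approximation \cite{Laruelle} similarly relies on slowly moving parameters. In population and layered schemes \cite{Cappe,Huang,Martino} the individual proposals need not settle at all. Klebanov and Sullivan \cite{Klebanov} transport QMC points to the mixture produced by a layered scheme, once that mixture has been built. Leluc et al.\ \cite{Leluc} accelerate adaptive importance sampling in a different way: they keep MC draws and fit possibly signed weights by regression on control variates.

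These works raise a basic question. Can the samples themselves be of QMC quality, and of high order, when every one of them comes from a new, adaptively chosen proposal? We answer it affirmatively, with three contributions.

First, we construct a sampler, called feedback thinning, which uses $1+\delta$ draws from the current proposal on average per sample. We assume known upper and lower bounds on the proposal densities. For every adaptation rule with sufficiently smooth proposals, AMIS with tapered stage weights then has RMSE $\cO(n^{-r-1/2+\epsilon})$ on integrands of mixed smoothness $r$. The weights are explicit and nonnegative. The same rate holds for the self-normalized estimator of the mean of a bounded function. With the original weights and no smoothness of the proposals, we obtain a star discrepancy bound of order $n^{-1}(\log n)^{d+1}$.

Second, we give an error inequality that needs no density bounds. For Student's $t$ proposals and rapidly decreasing smooth integrands, it yields any prescribed algebraic rate, provided the parameters stay in some compact set, which need not be known. We also obtain the rate $n^{-r-1/2+\epsilon}$ for Markov chains with smooth transition densities bounded above and below, where freezing the proposal is not an option.

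Third, we show that the sampler has to take the proposals into account. For RQMC points fixed in advance and mapped by inversion, some sequence of smooth proposals forces an RMSE of order $n^{-1/2}$.

Our construction draws on two earlier ideas. Dwivedi et al.\ \cite{Dwivedi} thinned independent uniform points by tilting their density along Haar functions. Ezeunala, Jha and Jiang \cite{Ezeunala} used a linear feedback (compare \cite{Alweiss}) and reached star discrepancy $\cO(n^{-1}(\log n)^{d+1})$. Our discrepancy bound extends theirs from the uniform density to adaptively chosen densities. The second idea is the noise shaping of high order sigma-delta quantizers \cite{Daubechies}, which lets us pass first order. The use of unequal weights to make extensible rules of high order appears in \cite{Hickernell}. The main new step is an exact martingale representation of the error, in which the test functions do not depend on the proposals.

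Throughout, cost is measured in evaluations of the target. Our assumptions differ from those of \cite{Chen}; in particular, Gaussian proposals are covered only after a defensive component is added.

Section~\ref{sec:prelim} defines the estimators and the sampler. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:ext} contains the two extensions, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} concluding remarks.

\section{Preliminaries}\label{sec:prelim}
\subsection{AMIS with stage weights}
We wish to compute $I(f)=\int_{[0,1)^d}f(x)\,dx$. Typically $f=\psi\pi$ for a possibly unnormalized target density $\pi$. A problem on $\R^d$ takes this form once we choose a reference density $\rho>0$ and a generator $F$, that is, a measurable bijection $(0,1)^d\to\R^d$ carrying the uniform law to $\rho$. One replaces $f$ by $(f/\rho)\circ F$ and each proposal $q$ by $(q/\rho)\circ F$. For a density or signed measure $\mu$, we write $\mu(g)$ for the integral of $g$ against $\mu$.

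Let $(\mathcal F_t)$ be a filtration to which the samples $X_1,X_2,\dots$ are adapted. An \emph{adaptation rule} is any sequence of random densities $q_t$ such that $q_t$ is $\mathcal F_{t-1}$-measurable. It may use all past samples, weights and target values, as well as extra randomness. A batch is simply a run of equal proposals. This definition includes the update rules of AMIS, MAMIS, and the population and layered schemes.

Given stage weights $\alpha_1,\dots,\alpha_n\ge0$ with sum $W>0$, let
\[
\bar q_n=\frac1W\sum_{t=1}^n\alpha_tq_t,\qquad
\widehat I_n(f)=\frac1W\sum_{t=1}^n\alpha_t\frac{f(X_t)}{\bar q_n(X_t)} .
\]
The error is exactly
\begin{equation}\label{eq:error}
\widehat I_n(f)-I(f)=\frac1W\,\cE_\alpha\Big(\frac f{\bar q_n}\Big),\qquad
\cE_\alpha(g):=\sum_{t}\alpha_t\big(g(X_t)-q_t(g)\big).
\end{equation}
The choice $\alpha_t=1$ gives the original AMIS estimator, denoted by $\widehat I_n^{\rm eq}$.

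Fix an integer $m\ge2$ and a window $w\in C^m(\R)$ that is positive on $(0,1)$ and zero elsewhere, such as $w(x)=(x(1-x))_+^{m+1}$. The choice $\alpha_t=w(t/n)$ gives the \emph{tapered} estimator $\widehat I_n^w$. For it, $W\ge c_wn$ when $n\ge2$, with $c_w>0$.

Unless stated otherwise, $C$ denotes a constant that depends only on $d,m,w$ and may change from line to line.

\subsection{Discrepancy and mixed smoothness}
The star discrepancy of the samples with respect to their proposals is
\[
D_n^*=\sup_{y\in[0,1]^d}\frac1n\Big|\sum_{t=1}^n\big(\one_{[0,y)}(X_t)-q_t(\one_{[0,y)})\big)\Big|.
\]
The Koksma--Hlawka inequality for general probability measures \cite{Aistleitner} gives
\begin{equation}\label{eq:KH}
|\widehat I_n^{\rm eq}(f)-I(f)|\le V_{\rm HK}(f/\bar q_n)\,D_n^*,
\end{equation}
where $V_{\rm HK}$ is the Hardy--Krause variation.

For an integer $r\ge1$, let $H^r$ be the Sobolev space of dominating mixed smoothness on $[0,1]^d$, with norm
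\[
\|g\|_{H^r}^2=\sum_{\bj\in\{0,\dots,r\}^d}\|\partial^\bj g\|_2^2 .
\]
No periodicity is assumed. Elements of $H^r$ are taken to be continuous, and the norm of any other function is $+\infty$.

\subsection{Multiwavelet projections}
We use the decomposition of Alpert \cite{Alpert}. Let $P_k$ be the orthogonal projection of $L^2[0,1)$ onto the functions that are polynomials of degree less than $m$ on each dyadic interval of length $2^{-k}$. Put $\Delta_0=P_0$ and $\Delta_k=P_k-P_{k-1}$ for $k\ge1$. For $\bk\in\mathbb N_0^d$, put $\Delta_\bk=\Delta_{k_1}\otimes\dots\otimes\Delta_{k_d}$ and $|\bk|=k_1+\dots+k_d$.

These projections are mutually orthogonal and sum to the identity. Each has a symmetric kernel $\Delta_\bk(x,y)$, through which it also acts on finite signed measures.

\begin{lemma}\label{lem:wavelet}
\begin{enumerate}
\item[(a)] Both $|\Delta_\bk(x,y)|$ and $\|\Delta_\bk(x,\cdot)\|_2^2$ are at most $m^{2d}2^{|\bk|}$.
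\item[(b)] If $1\le r<m$ and $g\in H^r$, then $\sum_\bk4^{r|\bk|}\|\Delta_\bk g\|_2^2\le C\|g\|_{H^r}^2$. Moreover, $\sum_\bk\Delta_\bk g$ converges to $g$ absolutely and uniformly.
\item[(c)] If $g=\one_{[0,y)}$, then $\|\Delta_\bk g\|_\infty\le C$ and $\|\Delta_\bk g\|_2^2\le C2^{-|\bk|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
These facts are standard. A proof is included in Appendix~\ref{app}.
\end{proof}

\subsection{Feedback thinning}
Fix $\delta\in(0,1]$, a failure probability $\eta\in(0,1)$, and numbers $0<\kappa\le1\le K$ that will bound the proposals. Set
\[
\lambda_t=\log(et/\eta),\qquad
\ell_t=\big\lceil c_0K(\delta\kappa)^{-2}\lambda_t^{d+1}\big\rceil ,
\]
where $c_0=c_0(d,m)\ge1$ is chosen in Lemma~\ref{lem:small}. Define time scales and sets of active levels by
\[
\tau(s,\bk)=\ell_s2^{|\bk|},\qquad \cK_s=\{\bk:\ m\,\tau(s,\bk)\le s\}.
\]
For an integer $\tau\ge1$, define the filter coefficients $\gamma_j^\tau$ by
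\begin{equation}\label{eq:filter}
1-\sum_{j\ge1}\gamma_j^\tau z^j=\Big(1-\frac{z+z^2+\dots+z^\tau}{\tau}\Big)^m .
\end{equation}
Every positive power of $(z+\dots+z^\tau)/\tau$ has coefficients in $[0,1/\tau]$. Hence
\begin{equation}\label{eq:gamma}
|\gamma_j^\tau|\le2^m/\tau,\qquad \gamma_j^\tau=0\quad\text{for }j>m\tau .
\end{equation}

The sample $X_s$ will have conditional density $p_s$ given $\mathcal F_{s-1}$. Its \emph{innovation} is the signed measure $e_s$ defined by $e_s(g)=g(X_s)-p_s(g)$. The \emph{correction} at time $t$ is the function
\begin{equation}\label{eq:u}
u_t=-\sum_{s<t}\ \sum_{\bk\in\cK_s}\gamma_{t-s}^{\tau(s,\bk)}\,\Delta_\bk e_s .
\end{equation}

\begin{algorithm}[ht]
\caption{Feedback thinning of order $m$}\label{alg}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE receive $q_t$ from the adaptation rule and compute $u_t$ by \eqref{eq:u}
\STATE set $p_t=q_t+u_t$ if $\|u_t\|_\infty\le\delta\kappa$, and $p_t=q_t$ otherwise
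\REPEAT
\STATE draw $Y\sim q_t$ and accept it with probability $p_t(Y)/((1+\delta)q_t(Y))$
\UNTIL{a draw is accepted}
\STATE set $X_t=Y$, evaluate the target at $X_t$, and store $\Delta_\bk e_t$ for $\bk\in\cK_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\Delta_\bk1$ is constant and $e_s$ has total mass zero, $u_t$ integrates to zero. So if $q_t\ge\kappa$, then $p_t$ is a probability density with $|p_t-q_t|\le\delta q_t$. The inner loop takes $1+\delta$ draws on average, and the final sample size need not be known.

The idea is that each component $\Delta_\bk e_s$ of an innovation is paid back over the next $m\tau(s,\bk)$ steps. By \eqref{eq:filter}, the component and its repayment cancel against any weights that are polynomial in time of degree less than $m$. They therefore nearly cancel against a smooth window.

\section{Convergence rates of AMIS with feedback thinning}\label{sec:main}
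In this section the samples are produced by Algorithm~\ref{alg}, and the following assumption is in force.

\begin{assumption}\label{ass}
The proposals satisfy $\kappa\le q_t(x)\le K$ for all $t$ and $x$.
\end{assumption}

We state the main result first and prove it in the subsections that follow. Note that $\ell_n=\cO((\log n)^{d+1})$.

\begin{theorem}\label{thm:main}
Let $r$ be an integer with $1\le r<m$. The following hold for every adaptation rule satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] Suppose that the derivatives $\partial^\bj q_t$, $\bj\in\{0,\dots,r+1\}^d$, are continuous and bounded by a constant $L$ for all $t$. Then for all $f\in H^r$ and $n\ge2$,
\[
\Big(\E\big|\widehat I_n^w(f)-I(f)\big|^2\Big)^{1/2}\le C'\,\ell_n^{\,r}\,n^{-r-1/2}\,\|f\|_{H^r},
\]
where $C'$ depends only on $d,m,w,\kappa,K,L$.
\item[(ii)] With probability at least $1-\eta$, simultaneously for all $n\ge2$ and all integrable $f$,
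\[
\big|\widehat I_n^w(f)-I(f)\big|\le C\,\ell_n^{\,r}\,n^{-r}\,\|f/\bar q_n\|_{H^r}.
\]
\item[(iii)] With probability at least $1-\eta$, simultaneously for all $n\ge1$ and all integrable $f$,
\[
D_n^*\le C\frac{\ell_n}{n},\qquad
\big|\widehat I_n^{\rm eq}(f)-I(f)\big|\le C\frac{\ell_n}{n}V_{\rm HK}(f/\bar q_n).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:SN}
In the setting of Theorem~\ref{thm:main}(i), let $\pi\ge0$ with $Z=I(\pi)>0$, let $\psi$ be bounded, and let $\pi,\psi\pi\in H^r$. Put $\widehat\mu_n=\widehat I_n^w(\psi\pi)/\widehat I_n^w(\pi)$, with $0/0=0$. Then $\widehat\mu_n$ estimates $\mu=I(\psi\pi)/Z$ with RMSE $\cO(n^{-r-1/2}(\log n)^{r(d+1)})$.
\end{corollary}
\begin{proof}
The weights are nonnegative, so $|\widehat\mu_n-\mu|\le2\|\psi\|_\infty$. Therefore
\[
Z|\widehat\mu_n-\mu|\le|\widehat I_n^w((\psi-\mu)\pi)|+2\|\psi\|_\infty|\widehat I_n^w(\pi)-Z| .
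\]
Since $I((\psi-\mu)\pi)=0$, Theorem~\ref{thm:main}(i) applies to both terms.
\end{proof}

\begin{remark}
On the unit ball of $H^r$, every randomized algorithm using $n$ function values has worst-case RMSE at least $cn^{-r-1/2}$, and every $n$-point rule has worst-case error at least $cn^{-r}$. These classical bounds already hold for functions of one variable; see \cite{Novak}. So the powers of $n$ in (i) and (ii) are optimal.
\end{remark}

\subsection{The correction is small}
We use Freedman's inequality \cite{Freedman}. If a martingale starts at zero, has increments bounded by $R$ and has predictable variation at most $V$, then its final value exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2V+2Ry/3)\}$.

Let $g_s$ be finitely many deterministic functions with $\|g_s\|_\infty\le b$ and $\sum_s\|g_s\|_2^2\le v$. The variables $e_s(g_s)$ are martingale differences, and $p_s\le2K$. Hence
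\begin{equation}\label{eq:freedman}
\PP\Big(\Big|\sum_se_s(g_s)\Big|>y\Big)\le2\exp\Big\{-\frac{y^2}{4Kv+2by}\Big\}.
\end{equation}

Let $B_t=\{\|u_t\|_\infty>\delta\kappa\}$ be the event that the correction is skipped at time $t$.

\begin{lemma}\label{lem:small}
If $c_0=c_0(d,m)$ is large enough, then $\|u_t\|_\infty\le t$ and $\PP(B_t)\le(\eta/(et))^{2m+6}$ for all $t$. In particular, $\sum_t\PP(B_t)\le\eta/2$.
\end{lemma}
\begin{proof}
Fix $t$ and $x$. A nonzero term of \eqref{eq:u} has $t-s\le m\tau(s,\bk)\le s$. So
\[
u_t(x)=-\sum_{t/2\le s<t}e_s(\phi_s),\qquad
\phi_s=\sum_{\bk\in\cK_s}\gamma_{t-s}^{\tau(s,\bk)}\Delta_\bk(x,\cdot),
\]
and the functions $\phi_s$ are deterministic. For these $s$ we have $\lambda_t\le2\lambda_s$, and hence $\ell_s\le\ell_t\le2^{d+1}\ell_s$. Every level that occurs satisfies $2^{|\bk|}\le t$, so there are at most $(2\lambda_t)^d$ levels.

By \eqref{eq:gamma}, a given level $\bk$ has a nonzero coefficient for at most $m\ell_t2^{|\bk|}$ values of $s$. Each such coefficient has absolute value at most $2^{m+d+1}/(\ell_t2^{|\bk|})$. Lemma~\ref{lem:wavelet}(a) and the orthogonality of the levels now give
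\[
\max\Big\{\max_s\|\phi_s\|_\infty,\ \sum_s\|\phi_s\|_2^2\Big\}
\le C_1\frac{\lambda_t^d}{\ell_t}\le\frac{C_1(\delta\kappa)^2}{c_0K\lambda_t}=:\zeta,
\]
with $C_1=C_1(d,m)$. Thus $|u_t(x)|\le2t\zeta\le t$ once $c_0\ge2C_1$.

On each dyadic cube of side $2^{-\lfloor\log_2t\rfloor}$, the function $u_t$ is a polynomial of degree less than $m$ in each variable. Place a scaled copy of a fixed tensor grid of $m^d$ nodes in each cube. By Lagrange interpolation, $\|u_t\|_\infty$ is at most $C_2=C_2(d,m)\ge1$ times the maximum of $|u_t|$ over these at most $(mt)^d$ nodes.

Apply \eqref{eq:freedman} at each node with $b=v=\zeta$ and $y=\delta\kappa/C_2\le1$. Since $4K\zeta+2\zeta y\le6K\zeta$,
\[
\PP(B_t)\le2(mt)^d\exp\Big\{-\frac{c_0\lambda_t}{6C_1C_2^2}\Big\}.
\]
As $\lambda_t\ge1+\log t$, this is at most $e^{-(2m+6)\lambda_t}$ when $c_0$ is large in terms of $d$ and $m$.
\end{proof}

\subsection{A martingale representation of the error}
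Let $(\alpha_t)_{t\ge1}$ be deterministic, with $\alpha_t=0$ for $t>n$. Write $(A_\tau\alpha)_s=\tau^{-1}\sum_{j=1}^\tau\alpha_{s+j}$ for the forward average. Define the filtered weights
\[
\beta_{s,\bk}=
\begin{cases}
\big((\mathrm{Id}-A_\tau)^m\alpha\big)_s\ \text{ with }\tau=\tau(s,\bk),&\bk\in\cK_s,\\
\alpha_s,&\bk\notin\cK_s .
\end{cases}
\]

\begin{lemma}\label{lem:rep}
For a square integrable Borel function $g$, put
\[
g_s=\alpha_sg+\sum_{\bk\in\cK_s}(\beta_{s,\bk}-\alpha_s)\Delta_\bk g .
\]
Then $\Delta_\bk g_s=\beta_{s,\bk}\Delta_\bk g$ for all $\bk$, and
\begin{equation}\label{eq:rep}
\cE_\alpha(g)=\sum_{s=1}^ne_s(g_s)-\sum_{t=1}^n\alpha_t\one_{B_t}\int u_tg .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from orthogonality. Since $p_t=q_t+u_t-\one_{B_t}u_t$,
\[
g(X_t)-q_t(g)=e_t(g)+\int u_tg-\one_{B_t}\int u_tg .
\]
The kernels are symmetric, so $\int(\Delta_\bk e_s)g=e_s(\Delta_\bk g)$. Exchanging the sums over $t$ and $s$ gives
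\[
\sum_t\alpha_t\int u_tg=-\sum_s\sum_{\bk\in\cK_s}\Big(\sum_{j\ge1}\gamma_j^{\tau(s,\bk)}\alpha_{s+j}\Big)e_s(\Delta_\bk g).
\]
By \eqref{eq:filter}, the sum in parentheses equals $\alpha_s-\beta_{s,\bk}$. This proves \eqref{eq:rep}.
\end{proof}

The functions $g_s$ do not depend on the proposals, which is why the adaptation rule can be arbitrary. We next bound the filtered weights of a window. The shift $h$ is needed only in Section~\ref{sec:markov}.

\begin{lemma}\label{lem:beta}
Let $\alpha_t=w((t+h)/n)$ for an integer $h\ge0$. Then for $1\le s\le n$ and all $\bk$,
\[
\alpha_s\le C(1+h)^m(s/n)^m,\qquad
|\beta_{s,\bk}|\le C(1+h)^m\min\big\{1,(\ell_n2^{|\bk|}/n)^m\big\}.
\]
\end{lemma}
\begin{proof}
The first bound follows from Taylor's formula at $0$ and $s+h\le(1+h)s$. We always have $|\beta_{s,\bk}|\le2^m\|w\|_\infty$. Put $\tau=\tau(s,\bk)\le\ell_n2^{|\bk|}$.

If $\bk\in\cK_s$, then $\beta_{s,\bk}$ is, up to sign, an average of $m$-fold differences of $w$ with steps at most $\tau/n$. Each is bounded by $(\tau/n)^m\|w^{(m)}\|_\infty$. If $\bk\notin\cK_s$, then $s<m\tau$, and the first bound applies to $\beta_{s,\bk}=\alpha_s$.
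\end{proof}

\subsection{Error bounds for tapered weights}
We begin with a fixed test function.

\begin{proposition}\label{prop:L2}
Let $\alpha_t=w((t+h)/n)$ for an integer $h\ge0$, and let $1\le r<m$. For every deterministic $g\in H^r$,
\[
\big(\E|\cE_\alpha(g)|^2\big)^{1/2}\le C(1+h)^m\sqrt{Kn}\,(\ell_n/n)^r\|g\|_{H^r}.
\]
\end{proposition}
\begin{proof}
The first sum in \eqref{eq:rep} is a sum of martingale differences. Using Lemma~\ref{lem:beta} and $\min\{1,x^m\}\le x^r$, we bound its second moment by
\[
2K\sum_{s=1}^n\sum_\bk\beta_{s,\bk}^2\|\Delta_\bk g\|_2^2
\le C(1+h)^{2m}Kn(\ell_n/n)^{2r}\sum_\bk4^{r|\bk|}\|\Delta_\bk g\|_2^2 .
\]
Lemma~\ref{lem:wavelet}(b) bounds the last series. By Lemmas~\ref{lem:small} and~\ref{lem:beta}, the second sum in \eqref{eq:rep} has $L^2(\PP)$ norm at most
\[
C(1+h)^m\|g\|_2\sum_t(t/n)^m\,t\cdot t^{-m-3}\le C(1+h)^mn^{-m}\|g\|_2 ,
\]
which is of smaller order.
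\end{proof}

The next bound is uniform in $g$. It therefore applies to functions that depend on the whole run.

\begin{proposition}\label{prop:unif}
Let $1\le r<m$. With probability at least $1-\eta$, for all $n\ge1$ and all $g\in H^r$, the weights $\alpha_t=w(t/n)$ satisfy
\[
|\cE_\alpha(g)|\le Cn(\ell_n/n)^r\|g\|_{H^r}.
\]
The same bound holds almost surely with $C$ replaced by a finite random variable.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:wavelet}(b), the series $g_s=\sum_\bk\beta_{s,\bk}\Delta_\bk g$ converges uniformly. Hence
\[
\sum_{s=1}^ne_s(g_s)=\Big\langle Y_n,\sum_\bk2^{r|\bk|}\Delta_\bk g\Big\rangle_{L^2},\qquad
Y_n=\sum_{s=1}^n\sum_\bk2^{-r|\bk|}\beta_{s,\bk}\Delta_\bk e_s .
\]
The inner product is at most $C\|Y_n\|_2\|g\|_{H^r}$ in absolute value.

For fixed $n$, the terms of $Y_n$ indexed by $s$ are martingale differences with values in $L^2$. Lemma~\ref{lem:wavelet}(a) gives $\|\Delta_\bk e_s\|_2\le2m^d2^{|\bk|/2}$. Put $N=n/\ell_n$. By Lemma~\ref{lem:beta}, each difference has squared norm at most
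\[
C\sum_{j\ge0}(j+1)^{d-1}2^{(1-2r)j}\min\{1,(2^j/N)^{2m}\}\le C\lambda_n^{d-1}N^{1-2r}.
\]
For $N\ge1$ this follows by splitting the sum at $2^j=N$. For $N<1$ the sum is bounded and $N^{1-2r}>1$.

Pinelis' inequality \cite[Theorem~3.5]{Pinelis} states the following. If the increments of a martingale in a Hilbert space have norms bounded by constants whose squares sum to at most $v$, then its norm exceeds $y$ with probability at most $2e^{-y^2/(2v)}$. Take $v=Cn\lambda_n^{d-1}N^{1-2r}$ and $y^2=8v\lambda_n$. Outside an event of probability $2e^{-4\lambda_n}$,
\[
\|Y_n\|_2^2\le Cn\lambda_n^dN^{1-2r}\le Cn^2N^{-2r},
\]
where we used $\lambda_n^d\le\ell_n$. Now $\sum_n2e^{-4\lambda_n}\le\eta/2$, and with probability at least $1-\eta/2$ no event $B_t$ occurs. The first claim follows from \eqref{eq:rep}.

By the Borel--Cantelli lemma, almost surely only finitely many of all these exceptional events occur. The second sum in \eqref{eq:rep} is at most $Cn^{-m}\|g\|_2\sum_tt^{m+1}\one_{B_t}$ in absolute value, and the last series is then finite. This proves the second claim.
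\end{proof}

\subsection{Discrepancy bound for equal weights}
\begin{proposition}\label{prop:disc}
With probability at least $1-\eta$, we have $nD_n^*\le C\ell_n$ for all $n\ge1$.
\end{proposition}
\begin{proof}
Let $\alpha_t=\one\{t\le n\}$ and $g=\one_{[0,y)}$. Then $|\beta_{s,\bk}|\le2^m$. If $m\ell_n2^{|\bk|}\le s\le n-m\ell_n2^{|\bk|}$, then $\bk\in\cK_s$ and the filter acts on a constant sequence, so $\beta_{s,\bk}=0$. By Lemma~\ref{lem:wavelet}(c),
\[
\|g_s\|_\infty\le C\lambda_n^d,\qquad
\sum_{s=1}^n\|g_s\|_2^2\le C\sum_\bk\min\{n2^{-|\bk|},\ell_n\}\le C\ell_n\lambda_n^d .
\]
Since $\ell_n\ge K\lambda_n^{d+1}$, inequality \eqref{eq:freedman} gives, for $\Gamma\ge1$,
\[
\PP\Big(\Big|\sum_se_s(g_s)\Big|>\Gamma\ell_n\Big)\le2e^{-\Gamma\lambda_n/C}.
\]
Choose $\Gamma=\Gamma(d,m)$ so that the sum of these probabilities over $y\in\{0,1/n,\dots,1\}^d$ is at most $2e^{-4\lambda_n}$. Sum over $n$ and use Lemma~\ref{lem:small}. With probability at least $1-\eta$, we get $|\cE_\alpha(g)|\le\Gamma\ell_n$ for all $n$ and all such grid boxes.

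Any anchored box lies between two grid boxes whose volumes differ by at most $d/n$. Their masses under $\sum_{t\le n}q_t$ differ by at most $dK\le d\ell_n$. Hence $nD_n^*\le(\Gamma+d)\ell_n$.
\end{proof}

\subsection{The random mixture in the denominator}
Proposition~\ref{prop:L2} does not apply directly to $f/\bar q_n$, because $\bar q_n$ depends on the samples. We therefore expand $1/\bar q_n$ in a fixed family of functions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from \eqref{eq:error}, Proposition~\ref{prop:unif} and $W\ge c_wn$. Part (iii) follows from Proposition~\ref{prop:disc} and \eqref{eq:KH}.

For part (i), put $b=1/\bar q_n$. Since $\bar q_n$ is a convex combination of the proposals, the derivatives $\partial^\bj b$ with $\bj\in\{0,\dots,r+1\}^d$ are bounded by a constant $L'=L'(d,r,\kappa,L)$. In one variable, Taylor's formula reads
\[
b(x)=\sum_{j=0}^rb^{(j)}(0)\frac{x^j}{j!}+\int_0^1b^{(r+1)}(z)\frac{(x-z)_+^r}{r!}\,dz .
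\]
Applying it in each variable gives
\[
b(x)=\int c(z)\chi_z(x)\,\omega(dz),\qquad|c(z)|\le L'.
\]
Here $\omega$ is a deterministic measure of total mass $(r+2)^d$. Each $\chi_z$ is a deterministic product of factors $x_i^j/j!$ or $(x_i-z_i)_+^r/r!$. Only the coefficients $c(z)$ are random.

The weak derivatives of $\chi_z$ of order at most $r$ in each variable are bounded by $1$. So $\|f\chi_z\|_{H^r}\le C\|f\|_{H^r}$ by the Leibniz rule. By Fubini's theorem,
\[
|\cE_\alpha(f/\bar q_n)|\le L'\int|\cE_\alpha(f\chi_z)|\,\omega(dz).
\]
Apply Minkowski's inequality and Proposition~\ref{prop:L2} with $h=0$, and divide by $W\ge c_wn$.
\end{proof}

\begin{remark}\label{rem:cost}
Step $s$ of Algorithm~\ref{alg} integrates $p_s$ against $\cO(s)$ piecewise polynomials. These integrals do not involve the target, and for part (i) they may be replaced by simulation. In \eqref{eq:u}, replace $p_s$ by the empirical measure $\widehat p_s$ of $s^{2m}$ further independent draws from $p_s$. The conditional variances in Lemma~\ref{lem:small} at most double, so that lemma holds with a larger $c_0$. Formula \eqref{eq:rep} gains the martingale $\sum_s(p_s-\widehat p_s)(g_s-\alpha_sg)$. For tapered weights, $\|g_s-\alpha_sg\|_2\le C(s/n)^m\|g\|_2$, since only $\alpha_{s+1},\dots,\alpha_{2s}$ enter. The new term thus has variance at most $CKn^{1-2m}\|g\|_2^2$, and (i) is unchanged. So it is enough to be able to sample from and evaluate the proposals.
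\end{remark}

\section{Extensions}\label{sec:ext}
\subsection{Proposals without a common reference density}
A poor initial proposal makes $K/\kappa$ large. To avoid this, we let the reference density adapt as well. Let the $q_t$ be arbitrary positive densities on $\R^d$, each supplied by the adaptation rule together with a generator. We group the steps into \emph{charts}. Chart $a=1,2,\dots$ has a reference density $\rho_a$ with generator $F_a$.

Step $t$ is assigned to the oldest chart with $1/2\le q_t/\rho_a\le2$ on $\R^d$. If there is none, it opens a new chart with reference density $q_t$. Chart $a$ runs its own copy of Algorithm~\ref{alg} in the coordinates $F_a^{-1}(x)$ and counts only its own steps. It uses $\kappa=1/2$, $K=2$ and failure probability $\eta/(2a^2)$.

Let $n_a$ be the number of the first $n$ steps assigned to chart $a$. Give the $i$th of these steps the weight $(n_a/n)^mw(i/n_a)$, and denote the resulting estimator of $I(f)=\int_{\R^d}f$ by $\widehat I_n^{\rm ch}(f)$. As before, $W$ and $\bar q_n$ are the total weight and the weighted mixture.

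\begin{theorem}\label{thm:charts}
Let $1\le r<m$. For every adaptation rule as above, with probability at least $1-\eta$, for all $n$ with $W>0$ and all integrable $f$,
\[
\big|\widehat I_n^{\rm ch}(f)-I(f)\big|\le C\,\frac nW\Big(\frac{\lambda_n^{d+1}}{\delta^2n}\Big)^r
\sum_{a:\,n_a\ge1}\Big(\frac{n_a}{n}\Big)^{m+1-r}\Big\|\frac f{\bar q_n}\circ F_a\Big\|_{H^r}.
\]
Almost surely on the event that finitely many charts are opened, the bound holds with a finite random variable in place of $C$.
\end{theorem}
\begin{proof}
Fix $a$, and let $T_i$ be the time of the $i$th step in chart $a$. The assignment of step $t$ is $\mathcal F_{t-1}$-measurable, so $T_i-1$ is a stopping time. With respect to the filtration $\mathcal G_{i-1}=\mathcal F_{T_i-1}$, the points $F_a^{-1}(X_{T_i})$ form a run of Algorithm~\ref{alg}. Its proposals $(q_{T_i}/\rho_a)\circ F_a$ satisfy Assumption~\ref{ass}. If the chart receives finitely many steps, continue this run with fictitious uniform proposals.

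Apply Proposition~\ref{prop:unif} to every chart. The failure probabilities sum to less than $\eta$. If $n_a\ge1$, then $a\le n$ and $n_a\le n$, so the value of $\ell_{n_a}$ in chart $a$ is at most $C\delta^{-2}\lambda_n^{d+1}$. Hence chart $a$ contributes at most
\[
C(n_a/n)^m\,n_a^{1-r}\big(\delta^{-2}\lambda_n^{d+1}\big)^r\|(f/\bar q_n)\circ F_a\|_{H^r}
\]
to $|\cE_\alpha(f/\bar q_n)|$. Sum over $a$ and use \eqref{eq:error}. The last claim follows in the same way from the almost sure part of Proposition~\ref{prop:unif}.
\end{proof}

The factor $(n_a/n)^{m+1-r}$ suppresses the charts that the adaptation has abandoned. We now specialize to the proposal family of the original AMIS algorithm \cite{Cornuet}.

\begin{corollary}\label{cor:t}
Let $q_t$ be the multivariate Student density $t_\nu(\mu_t,\Sigma_t)$ with fixed $\nu>0$. Use the generator $\mu_t+\Sigma_t^{1/2}F$, where $F$ is the inverse Rosenblatt map of $t_\nu(0,I_d)$. Let $f$ be a Schwartz function. For every adaptation rule, almost surely on the event that $(\mu_t,\Sigma_t)$ stays in a compact subset of $\R^d\times\{\Sigma\succ0\}$,
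\[
\widehat I_n^{\rm ch}(f)-I(f)=\cO\big(n^{-(m-1)}(\log n)^{(m-1)(d+1)}\big).
\]
The self-normalized estimator has the same rate if $\pi$ and $\psi\pi$ are Schwartz functions and $I(\pi)>0$.
\end{corollary}
\begin{proof}
The expression $\nu+(x-\mu)^\top\Sigma^{-1}(x-\mu)$ is a positive definite quadratic form in $(1,x)$ that depends continuously on $(\mu,\Sigma)$. So the Student density is continuous in its parameters for the distance $\|\log(q/q')\|_\infty$. Distinct reference densities are more than $\log2$ apart in this distance. On the stated event, the number $J$ of charts is therefore finite. Some chart has $n_a\ge n/J$, so $W\ge c_wn/J^{m+1}$ for $n\ge2J$.

By Theorem~\ref{thm:charts} with $r=m-1$, it remains to bound $\|(f/\bar q_n)\circ F_a\|_{H^r}$ uniformly in $n$. By compactness, $\bar q_n(x)\ge c(1+|x|)^{-\nu-d}$, and each derivative of $\bar q_n$ is bounded uniformly in $n$. Thus $f/\bar q_n$ stays in a bounded subset of the Schwartz space. The same is true after the affine change of variables of any one chart.

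The map $R=F^{-1}$ has components
\[
R_j(x)=G_{\nu+j-1}\Big(x_j\sqrt{(\nu+j-1)/(\nu+x_1^2+\dots+x_{j-1}^2)}\Big),
\]
where $G_k$ is the univariate $t_k$ distribution function. All derivatives of $R$ grow at most polynomially. Its Jacobian determinant is the density $c(1+|x|^2/\nu)^{-(\nu+d)/2}$. By Cramer's rule, the entries $c_{ij}$ of the inverse Jacobian matrix, and all their derivatives, grow at most polynomially.

Now $\partial_j(g\circ F)=(\sum_ic_{ij}\partial_ig)\circ F$, and the operator $\sum_ic_{ij}\partial_i$ maps bounded subsets of the Schwartz space to bounded subsets. By induction, each derivative of $(f/\bar q_n)\circ F_a$ is bounded uniformly in $n$. This proves the rate. Applying it to numerator and denominator gives the last claim.
\end{proof}

The Gaussian mixtures, the banana-shaped density and the logistic regression posterior studied in \cite{Chen} are all Schwartz functions, and remain so when multiplied by a polynomial. The same differentiation argument also verifies the hypotheses of Theorem~\ref{thm:main}(i) for Schwartz integrands and defensive Gaussian proposals. These are proposals $\epsilon\rho+(1-\epsilon)\mathcal N(\mu_t,\Sigma_t)$, where $\epsilon\in(0,1)$, $\rho$ is a fixed Student reference density, and the parameters lie in a fixed compact set.

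\subsection{Markov chains}\label{sec:markov}
Markov chain QMC on continuous spaces is known to be consistent under suitable conditions \cite{ChenDickOwen}, and rotor walks achieve error $\cO(1/n)$ on finite spaces \cite{Holroyd}. A transition density $M(x,y)$ defines the adaptation rule $q_t=M(X_{t-1},\cdot)$, so feedback thinning applies to it.

\begin{corollary}\label{cor:markov}
Let $1\le r<m$. Let $M$ be a transition density on $[0,1)^d$ with $\kappa\le M\le K$ and $\sup_y\|M(\cdot,y)\|_{H^r}<\infty$, and let $\pi$ be its invariant law. Run Algorithm~\ref{alg} with $q_t=M(X_{t-1},\cdot)$ from any $X_0$. For $f\in H^r$, the average $W^{-1}\sum_tw(t/n)f(X_t)$ estimates $\pi(f)$ with RMSE $\cO(n^{-r-1/2}(\log n)^{r(d+1)})$.
\end{corollary}
\begin{proof}
Put $f_h=M^h(f-\pi(f))$. Doeblin's condition gives $\|f_h\|_\infty\le2(1-\kappa)^h\|f\|_\infty$. Also
\[
\|f_{h+1}\|_{H^r}\le\|f_h\|_\infty\sup_y\|M(\cdot,y)\|_{H^r},
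\]
so $\|f_h\|_{H^r}$ decays geometrically. Since $q_s(f_h)=f_{h+1}(X_{s-1})$, telescoping gives
\[
f_0(X_t)=\sum_{h=0}^{t-1}\big(f_h(X_{t-h})-q_{t-h}(f_h)\big)+f_t(X_0).
\]
With $\alpha^{(h)}_s=w((s+h)/n)$, it follows that
\[
\sum_tw(t/n)f_0(X_t)=\sum_{h\ge0}\cE_{\alpha^{(h)}}(f_h)+\sum_tw(t/n)f_t(X_0).
\]
By Proposition~\ref{prop:L2}, the first sum on the right has $L^2(\PP)$ norm $\cO(\sqrt n(\ell_n/n)^r)$. The second is $\cO(n^{-m})$ by Lemma~\ref{lem:beta}. Divide by $W\ge c_wn$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
The usual way to combine RQMC with adaptation is to pass a prescribed point set through the generator of the current proposal. This cannot give Theorem~\ref{thm:main}, or any uniform improvement on the MC rate.

\begin{proposition}\label{prop:oblivious}
There are smooth densities $q_+,q_-$ on $[0,1]$ with values in $[1/2,3/2]$, a smooth function $f$, and $c>0$ with the following property. Let $F_\pm$ be the inverse distribution functions of $q_\pm$. Let $U_1,\dots,U_n$ have uniform marginals and any joint law, and let the stage weights be deterministic. Then there are signs $\sigma_1,\dots,\sigma_n$ such that the AMIS estimator with $q_t=q_{\sigma_t}$ and $X_t=F_{\sigma_t}(U_t)$ has RMSE at least $cn^{-1/2}$.
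\end{proposition}
\begin{proof}
Take a smooth function $\varphi$ supported in $(0,1/4)$, with $0\le\varphi\le1/2$ and $\xi=\int\varphi>0$. Put $q_\pm(x)=1\pm(\varphi(x)-\varphi(1-x))$. On $[1/4,3/4]$, both densities equal $1$, and their distribution functions are $x\pm\xi$. Let $f\neq0$ be smooth and supported in $(1/4,3/4)$. Then
\[
\widehat I_n(f)=W^{-1}\sum_t\alpha_tf(U_t-\sigma_t\xi).
\]
Choose the signs uniformly at random, independently of each other and of the $U_t$. Put $v(u)=(f(u-\xi)-f(u+\xi))/2$, which is not identically zero on $[0,1]$. Given the $U_t$, the estimator has variance $W^{-2}\sum_t\alpha_t^2v(U_t)^2$. Its mean square error is therefore at least
\[
\|v\|_2^2\,W^{-2}\sum_t\alpha_t^2\ge\|v\|_2^2/n .
\]
Some fixed choice of signs has at least this error.
\end{proof}

The discrepancy bound in Theorem~\ref{thm:main} depends polynomially on the density bounds. Some dependence of this kind is necessary for any thinning scheme. The proof is the classical orthogonality argument from online vector balancing.

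\begin{proposition}\label{prop:ratio}
Let $d=1$ and $K\ge2$. There is an adaptation rule with $1/K\le q_t\le K$ such that every sampler with conditional densities $p_t\le2q_t$ satisfies
\[
\max_{t\le n}\E(tD_t^*)^2\ge c\min\{n,K^2\}
\]
for all $n$, where $c>0$ is an absolute constant.
\end{proposition}
\begin{proof}
Let $z(x)=(\cos2\pi x,\sin2\pi x)$ and $S_t=\sum_{s\le t}z(X_s)$. Choose $x_t$ with $z(x_t)\perp S_{t-1}$. Let $J_t$ be the union, modulo $1$, of the intervals of length $1/K$ centered at $x_t$ and $x_t+1/2$. Put $q_t=1/K+\frac{K-1}{2}\one_{J_t}$. Then $q_t(z)=0$ by symmetry, and integration by parts gives $|S_t|\le2\pi tD_t^*$.

On $J_t$ we have $|S_{t-1}\cdot z|\le\pi|S_{t-1}|/K$. The complement of $J_t$ has probability at most $2/K$ under $p_t$. Since $2(\pi+2)<11$,
\[
\E|S_t|^2\ge\E|S_{t-1}|^2+1-\frac{11}{K}\E|S_{t-1}| .
\]
Either $\E|S_t|^2>(K/22)^2$ for some $t<n$, or each step adds at least $1/2$ and $\E|S_n|^2\ge n/2$.
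\end{proof}

\begin{remark}
Equal weights cannot replace the taper in Theorem~\ref{thm:main}(i). Suppose $q_t\equiv1$ and $p_n\ge1/2$, as holds in Algorithm~\ref{alg} when $\delta\le1/2$. Then the last sample alone gives $\widehat I_n^{\rm eq}(f)$ a conditional variance of at least $\|f-I(f)\|_2^2/(2n^2)$.
\end{remark}

\section{Conclusions}\label{sec:concl}
For smooth proposals that are bounded above and below, AMIS with feedback thinning and tapered weights attains the optimal randomized rate $n^{-r-1/2}$ up to logarithms. This holds at every integer smoothness $r\ge1$ and for every adaptation rule. Large batches and convergence of the proposals are not needed. The sampler does have to take the proposals into account, since points prescribed in advance give only the MC rate in the worst case.

Our results concern rates in the number of target evaluations, and we report no numerical experiments. The constants and logarithmic factors in our bounds grow quickly with $d$ and $m$, and we have not optimized the arithmetic cost of the feedback. It would be useful to reduce the powers of $\log n$, to obtain dimension-independent bounds in weighted spaces, and to find conditions under which unconstrained moment matching satisfies the compactness hypothesis of Corollary~\ref{cor:t}.

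\appendix
\section{Proof of Lemma~\ref{lem:wavelet}}\label{app}
(a) The Legendre polynomials are bounded by $1$ on $[-1,1]$. Hence $P_k(x,x)\le2^k\sum_{j<m}(2j+1)=m^22^k$. Also
\[
\|\Delta_k(x,\cdot)\|_2^2=\Delta_k(x,x)\le P_k(x,x).
\]
The Cauchy--Schwarz inequality gives the same bound for $|\Delta_k(x,y)|$. Taking products over the coordinates proves (a).

(b) First let $d=1$. Extend $g$ boundedly to an element of $H^r(\R)$. Write it as $\sum_{j\ge0}v_j$, where the Fourier transform of $v_0$ is supported in $|\xi|<1$, and that of $v_j$ in $2^{j-1}\le|\xi|<2^j$ for $j\ge1$. With norms of the $v_j$ taken on $\R$,
\[
\sum_j4^{rj}\|v_j\|_2^2\le C\|g\|_{H^r}^2,\qquad\|v_j^{(m)}\|_2\le2^{mj}\|v_j\|_2 .
\]
Taylor's formula on each dyadic interval gives $\|v-P_kv\|_{L^2[0,1)}\le2^{-mk}\|v^{(m)}\|_2$. Therefore $\|\Delta_kv_j\|_2\le C\min\{1,2^{m(j-k)}\}\|v_j\|_2$. Since $r\ge1$ and $m-r\ge1$,
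\[
2^{rk}\|\Delta_kg\|_2\le C\sum_j2^{-|k-j|}\,2^{rj}\|v_j\|_2 .
\]
By Young's convolution inequality, $\sum_k2^{rk}\Delta_k$ is a bounded operator from $H^r$ to $L^2$. For general $d$, the space $H^r$ is the Hilbert tensor power of the univariate space. The tensor power of this operator is bounded, which is the stated inequality.

Together with (a), the inequality gives
\[
\|\Delta_\bk g\|_\infty\le m^d2^{|\bk|/2}\|\Delta_\bk g\|_2\le C2^{-|\bk|/2}\|g\|_{H^r},
\]
which is summable over $\bk$. The partial sums over $\max_ik_i\le k$ equal $P_k^{\otimes d}g$. The operator $P_k$ acts separately on each dyadic interval and reproduces constants. By the kernel bound in (a) and the Cauchy--Schwarz inequality, its norm on $L^\infty$ is at most $m$. As $g$ is uniformly continuous, $P_k^{\otimes d}g\to g$ uniformly.

(c) In one variable, $|\Delta_k\one_{[0,y)}|\le2m$. For $k\ge1$, this function vanishes on every dyadic interval of length $2^{1-k}$ on which $\one_{[0,y)}$ is constant, hence on all but at most one such interval. So $\|\Delta_k\one_{[0,y)}\|_2^2\le8m^22^{-k}$ for all $k\ge0$. Taking products proves (c). \qed

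\end{document}
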